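# THE APPROXIMATION THRESHOLD OF LEAST DISTANCE BASED INEFFICIENCY MEASURES IN DEA

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how well the least distance to the Pareto-efficient frontier can be approximated in polynomial time, for three standard $p$ norm measures under constant or variable returns to scale. Suppose that there are $n$ inputs and outputs and that every efficient activity is supported by multipliers in $[1,\kappa]$, where $\kappa>1$ and $p$ are fixed and rational ($p=\infty$ is allowed). Unless P = NP, the best ratio for $p=1$ is exactly $\kappa$, and the furthest target of the additive model attains it. For $p>1$ the best ratio is $1+Cn^{1-1/p}$, up to a factor arbitrarily close to 1. The constant $C$ is explicit for each measure, and a new linear programming relaxation attains the ratio. Without a bound on the multipliers, no ratio depending only on $n$ is attainable in polynomial time unless P = NP.

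**Keywords:** DEA, the least distance, closest target, approximation algorithm, computational complexity

## 1. Introduction

Data Envelopment Analysis (DEA) assigns to each Decision Making Unit (DMU) a score and an improvement target. The additive model of Charnes et al. [8] finds a target on the strongly efficient frontier $E$ by one linear program. It maximizes the total slack, however, so it selects the dominating target that is furthest from the DMU in the 1 norm. Least distance models were introduced to obtain targets that are easier to reach.

Briec [6] measures the $p$ norm distance to the weakly efficient frontier. His measure is the value of one linear program for $p=\infty$, and this value is within a factor $n^{1/p}$ of the measure for any other $p$. Its drawback is that the target may be dominated. Ando et al. [1] study three measures whose targets lie on $E$: the least distance $\bar f^p$, the least distance $\bar f^p_{xy}$ to a dominating target, and a free disposal modification $\hat f^p$. They show that the first two violate weak monotonicity and that the third satisfies it. Strong monotonicity was later obtained through input-output substitutability [12] or by extending efficient facets [2, 22].

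Computing these measures is a separate difficulty, because $E$ is not convex. The exact methods enumerate efficient faces, as in [1], or solve a mixed integer program, as in Aparicio et al. [3]. González et al. [14] treat the problem as a hard combinatorial one and apply genetic algorithms. Tone [23] solves a limited number of linear programs and accepts a target that need not be the nearest. Hori and Sekitani [15] compute a closer target measure by $n$ linear programs when the weakly and strongly efficient frontiers of the underlying polyhedron coincide, a condition which conventional technologies usually fail.

How close a target can be guaranteed in polynomial time? We are not aware of an earlier answer for any of the three measures. The nearest results concern norm maximization over a polytope, which is polar to finding a nearest boundary point. That problem is NP-hard [18] and has no constant-ratio approximation unless P = NP [7]. For integer $p\ge2$ it is W[1]-hard in the dimension, although any fixed accuracy is attainable in fixed-parameter time [17]. These results do not distinguish efficient from weakly efficient boundary points.

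This study answers the question in terms of the number $n$ of inputs and outputs and a bound $\kappa$ on the ratios of supporting multipliers. The following statements hold for all three measures, under constant and variable returns to scale, with $p$ and $\kappa>1$ fixed and rational or $p=\infty$.

- For $p=1$, the additive model has ratio $\kappa$, and every smaller constant ratio is NP-hard. Thus, unless P = NP, no polynomial-time method has a better worst-case guarantee than the furthest target.
- For $p>1$ and every $\varepsilon>0$, linear programming gives the ratio $(1+\varepsilon)(1+Cn^{1-1/p})$, and the ratio $(1-\varepsilon)(1+Cn^{1-1/p})$ is NP-hard. For $p\ge2$ and $\kappa\ge2$, the constant $C$ is $(\kappa-1)/2$ for $\bar f^p$ and $\kappa-1$ for $\hat f^p$. In this range the monotone revision in [1] exactly doubles the constant.

We also treat data with no bound on $\kappa$. There, exponential ratios are NP-hard. Moreover, under the Exponential Time Hypothesis, the exponent in the running time of face enumeration cannot be reduced to $o(n)$, even if any computable ratio depending on $n$ is accepted.

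Section 2 introduces the measures and bounds them by the additive model. Section 3 develops the approximation algorithm. Section 4 proves the matching lower bound. Section 5 treats unbounded multipliers, and Section 6 concludes.

## 2. Least Distance Measures and the Additive Model

There are $J$ DMUs with rational inputs $x_j\in R^N_{++}$ and outputs $y_j\in R^M_{++}$. Let $n=N+M$ and write an activity as $z=(-x,y)$, so that larger is better in every coordinate. The production possibility set under constant returns to scale (CRTS) is

$$T=\Big\{z \;\Big|\; z\le \sum_{j=1}^J\lambda_jz_j,\ \lambda\ge0\Big\}.$$

Under variable returns to scale (VRTS) we add $\sum_j\lambda_j=1$. The strongly efficient frontier $E$ is the set of maximal elements of $T$. It lies in the conical hull of the data under CRTS and in their convex hull under VRTS.

Let $e$ be the vector of ones, and let $s^+$ and $s^-$ be the positive and negative parts of $s$. Throughout, $p\in[1,\infty]$ is fixed and is rational or infinite, and $1/p+1/q=1$. For $z\in T$, the measures of [1] are

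$$\begin{aligned}
\bar f^p_{xy}(z)&=\min\{\|z'-z\|_p \mid z'\in E,\ z'\ge z\},\\
\bar f^p(z)&=\min\{\|z'-z\|_p \mid z'\in E\},\\
\hat f^p(z)&=\min\{\|z'-\hat z\|_p \mid z'\in E,\ \hat z\le z\}=\min\{\|(z'-z)^+\|_p \mid z'\in E\}.
\end{aligned}$$

Clearly $\hat f^p\le\bar f^p\le\bar f^p_{xy}$. We write $F$ for any one of them. With the function $\phi$ of Table 1,

$$F(z)=\min\{c(z'-z)\mid z'\in E\},\qquad c(s)\equiv\|(\phi(s_1),\dots,\phi(s_n))\|_p. \tag{2.1}$$

In each case $\phi$ is convex and positively homogeneous, and $\phi(s)=s$ for $s\ge0$. A minimizer of (2.1) is a *closest target*.

**Table 1:** The three measures and their constants ($\psi$, $\theta$ and $C$ are used in Section 3)

| $F$ | $\phi(s)$ | $\psi(v)$ | $\theta$ | $C$ for $p=2$ | $C$ for $p=\infty$ |
|---|---|---|---|---|---|
| $\bar f^p_{xy}$ | $s$ if $s\ge0$, otherwise $\infty$ | $v^+$ | $1$ | $2(\kappa-1)/(3\sqrt3)$ | $(\kappa-1)/4$ |
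| $\bar f^p$ | $\lvert s\rvert$ | $\lvert v\rvert$ | $1$ | $(\kappa-1)/2$ | $(\kappa-1)/2$ |
| $\hat f^p$ | $s^+$ | $v^+$ | $1/\kappa$ | $\kappa-1$ (if $\kappa\ge2$) | $\kappa-1$ |

An algorithm *approximates $F$ within $\rho$* if, given the data and a rational $z\in T$, it returns a number in $[F(z),\rho F(z)]$ or a target $z'\in E$ with $c(z'-z)\le\rho F(z)$. Our algorithms return targets. Our lower bounds hold even if only a number is required.

A vector $w$ *supports* $z'\in T$ if $w\cdot t\le w\cdot z'$ for all $t\in T$. Since $T$ is a polyhedron, $z'\in E$ if and only if some $w>0$ supports $z'$ [16]. Define

$$\kappa(T)\equiv\min\{\kappa\ge1\mid \text{every } z'\in E \text{ is supported by some } w\in[1,\kappa]^n\}.$$

This number bounds trade-offs in the spirit of proper efficiency [13]. It places no restriction on the presence of weakly efficient faces. The supporting vectors $w\ge e$ of an efficient face are described by a linear system in the data, which has a solution of polynomial encoding length. Hence $\log\kappa(T)$ is bounded by a fixed polynomial in the input length.

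The additive model is

$$A(z)\equiv\max\{e\cdot d\mid d\ge0,\ z+d\in T\}.$$

If $d$ is optimal, then $z+d\in E$, and we call $z+d$ an *additive target* of $z$. Suppose that $w\ge e$ and $w\cdot(t-z)\le G$ for all $t\in T$. Since $e\cdot d\le w\cdot d$ for $d\ge0$, we have

$$A(z+s)\le G-w\cdot s\qquad\text{whenever } z+s\in T. \tag{2.2}$$

**Proposition 2.1.** If $\kappa(T)\le\kappa$, then

$$F(z)\le A(z)\le\kappa n^{1/q}F(z),$$

and the additive model approximates $F$ within $\kappa n^{1/q}$. This ratio is $\kappa$ for $p=1$. Moreover, every closest target $z+s^*$ satisfies $\|s^*\|_\infty\le\kappa nF(z)$.

*Proof.* An additive target $z+d$ gives $F(z)\le c(d)\le A(z)$. Let $w^*\in[1,\kappa]^n$ support $z+s^*$. By (2.2) with $G=w^*\cdot s^*$ and $s=0$,

$$0\le A(z)\le w^*\cdot s^*\le\kappa\|(s^*)^+\|_1-\|(s^*)^-\|_1.$$

The assertions follow from $\|(s^*)^+\|_1\le n^{1/q}F(z)$. □

The VRTS counterexample of [1] attains this bound for $p=1$. Its frontier is the segment between $(x_1,x_2,y)=(1,1,10)$ and $(5,5,10.5)$, so $\kappa(T)=16$. The DMU $(5,5,10)$ has $A=8$ and $F=1/2$. In that example the closer target is easy to see. Section 4 shows that finding such a target is NP-hard in general.

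## 3. A Linear Programming Approximation of Closest Targets

Let $p>1$. For a random variable $S$, write $\|S\|_{L^p}=(\mathbb E|S|^p)^{1/p}$, with the usual meaning for $p=\infty$. Let $W$ equal $\kappa$ with probability $\delta$ and $1$ otherwise. With $\psi$ and $\theta$ from Table 1, define

$$X\equiv W-\theta\,\mathbb EW,\qquad C=C(\kappa)\equiv\max_{0\le\delta\le1}\|\psi(X)\|_{L^q}. \tag{3.1}$$

Explicitly,

$$\frac{C}{\kappa-1}=\begin{cases}
q\,(q+1)^{-1-1/q} & \text{for } \bar f^p_{xy},\\[2pt]
\max_\delta\big(\delta(1-\delta)^q+(1-\delta)\delta^q\big)^{1/q} & \text{for } \bar f^p,\\[2pt]
\kappa^{-1}\max_\delta\big(\delta(\kappa+1-\delta)^q+(1-\delta)^{q+1}\big)^{1/q} & \text{for } \hat f^p.
\end{cases}$$

The second expression equals $1/2$ for $q\le2$. Indeed, it is at most $\max_\delta\sqrt{\delta(1-\delta)}$, and $\delta=1/2$ gives equality. The third equals $1$ for $\kappa\ge\max\{2,q\}$, because with $t=1-\delta$,

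$$(1-t)(1+t/\kappa)^q+t^{q+1}/\kappa^q\le(1-t)\exp(t)+t^2/2\le1,$$

with equality at $t=0$.

For fixed $\delta$, both values of $\psi(X)$ are nondecreasing in $\kappa$ with slope at most 2. For $\delta=1/2$ we have $X\ge(\kappa-1)/2$ with probability at least $1/2$. Therefore, for $\kappa'\ge\kappa\ge1$,

$$0\le C(\kappa')-C(\kappa)\le2(\kappa'-\kappa),\qquad C(\kappa)\ge(\kappa-1)/4. \tag{3.2}$$

If $\kappa(T)\le\kappa$, an activity $z+s\in T$ is efficient exactly when some $w\in[1,\kappa]^n$ satisfies $w\cdot(t-z)\le\sum_iw_is_i$ for all $t\in T$. The products $w_is_i$ are the only nonconvex terms. Relaxing products one at a time goes back to McCormick [19]. We relax each product together with its contribution to the distance, by replacing $(w_i,s_i)$ with a pair of random variables.

Let $\mathcal G\subset R$ be a finite grid on which $\phi$ is finite. The unknowns of the following problem are, for each $i$, the joint probabilities of a pair $(W_i,S_i)$ with values in $\{1,\kappa\}\times\mathcal G$:

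$$\begin{aligned}
\min\quad& D=\big\|\big(\|\phi(S_1)\|_{L^p},\dots,\|\phi(S_n)\|_{L^p}\big)\big\|_p\\
\text{s.t.}\quad& w_i=\mathbb EW_i,\quad s_i=\mathbb ES_i\quad(i=1,\dots,n),\qquad G=\sum_i\mathbb E[W_iS_i],\\
& z+s\in T,\qquad w\cdot(t-z)\le G\quad\text{for all } t\in T.
\end{aligned} \tag{3.3}$$

Under VRTS, the last constraint means $w\cdot(z_j-z)\le G$ for all $j$. Under CRTS, it means $w\cdot z_j\le0$ for all $j$ and $-w\cdot z\le G$. Thus all constraints are linear. For $p<\infty$, the objective $D^p$ is linear too. For $p=\infty$, we test each value of $\phi$ on $\mathcal G$ as a bound on $D$.

**Proposition 3.1.** For any feasible solution of (3.3), take an additive target of $z$ and an additive target of $z+s$. One of them, $z'$, satisfies

$$c(z'-z)\le(1+Cn^{1/q})D.$$

*Proof.* By (2.2), $A(z)\le G$ and $A(z+s)\le G-w\cdot s$. Put $X_i=W_i-\theta\,\mathbb EW_i$. Combining the two inequalities with weights $1-\theta$ and $\theta$ gives

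$$\min\{A(z),A(z+s)\}\le G-\theta\,w\cdot s=\sum_i\mathbb E[X_iS_i].$$

We have $X_iS_i\le\psi(X_i)\phi(S_i)$. This is clear for $\bar f^p$. It follows from $S_i\ge0$ for $\bar f^p_{xy}$, and from $X_i\ge0$ for $\hat f^p$. Applying Hölder's inequality twice, we obtain

$$\min\{A(z),A(z+s)\}\le C\sum_i\|\phi(S_i)\|_{L^p}\le Cn^{1/q}D.$$

Jensen's inequality gives $c(s)\le D$. The costs of the two targets are at most $A(z)$ and $c(s)+A(z+s)$, respectively, which proves the assertion. □

**Theorem 3.2.** Let $p>1$ and $\varepsilon>0$. Under CRTS or VRTS, there is a polynomial-time algorithm that returns $z'\in E$ with

$$c(z'-z)\le(1+\varepsilon)\big(1+C(\kappa)\,n^{1-1/p}\big)F(z)$$

for every $\kappa\ge\kappa(T)$. The algorithm does not need to know $\kappa(T)$.

*Proof.* We may assume that $\varepsilon\le1$ is rational. If $A(z)=0$, return $z$. Otherwise, suppose first that a rational $\kappa\ge\kappa(T)$ is given.

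Let $b$ be the denominator of $p$, with $b=1$ for $p=\infty$. Put

$$r=\Big(1+\frac{\varepsilon}{2b}\Big)^b\in[1+\varepsilon/2,\,1+\varepsilon],\qquad \eta=\frac{\varepsilon A(z)}{\kappa n^2}.$$

Let $\mathcal G$ consist of $0$ and $\pm\eta r^l$ for $l=0,1,\dots$, up to the first $l$ with $\eta r^l\ge\kappa nA(z)$. Negative values are omitted for $\bar f^p_{xy}$. The grid has $O(\varepsilon^{-1}\log(\kappa n/\varepsilon))$ points. For $p<\infty$ the coefficients of $(D/\eta)^p$ are rational, because $r^p$ is rational. Hence (3.3) is solvable in polynomial time.

Let $z+s^*$ be a closest target, supported by $w^*\in[1,\kappa]^n$. By Proposition 2.1, each $s_i^*$ lies in the range of the grid. Choose $S_i$ with mean $s_i^*$ on the neighboring grid points. Choose $W_i$ with mean $w_i^*$, independently of $S_i$. Then $G=w^*\cdot s^*$, so this solution is feasible. Since $\phi(S_i)\le(1+\varepsilon)\phi(s_i^*)+\eta$, the optimal value of (3.3) is at most

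$$(1+\varepsilon)F(z)+n\eta\le(1+2\varepsilon)F(z).$$

Proposition 3.1 now gives the ratio $(1+2\varepsilon)(1+C(\kappa)n^{1/q})$.

If no bound is given, run this procedure for $\kappa'=(1+\varepsilon/n)^l$, $l=1,2,\dots$, until $\kappa'$ exceeds the a priori bound on $\kappa(T)$ from Section 2. There are polynomially many runs. Skip the infeasible ones and return the best target found. For $\kappa=\kappa(T)$, some run has $\kappa\le\kappa'\le(1+\varepsilon/n)\kappa$. By (3.2),

$$\big(C(\kappa')-C(\kappa)\big)n^{1/q}\le2\varepsilon\kappa\le8\varepsilon\big(1+C(\kappa)n^{1/q}\big).$$

The ratio is therefore at most $(1+2\varepsilon)(1+8\varepsilon)(1+C(\kappa)n^{1/q})$. Rescaling $\varepsilon$ and using the monotonicity of $C$ completes the proof. □

For a fixed DMU, the unit invariant weighted measures of [1] are the unweighted measures of rescaled data. Proposition 2.1 and Theorem 3.2 apply to them when $\kappa(T)$ is taken in the rescaled units.

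## 4. Limitation of Polynomial-Time Algorithms

This section shows that the ratio $\kappa$ for $p=1$ and the ratio of Theorem 3.2 cannot be improved.

**Theorem 4.1.** Fix a rational $\kappa>1$ and $\varepsilon\in(0,1)$. Let $F$ be any of $\bar f^p_{xy}$, $\bar f^p$ and $\hat f^p$, under CRTS or VRTS. On data with $\kappa(T)\le\kappa$, it is NP-hard to approximate $F$ within

$$(1-\varepsilon)\kappa\quad\text{if } p=1,\qquad\qquad(1-\varepsilon)\big(1+C(\kappa)\,n^{1-1/p}\big)\quad\text{if } p>1.$$

We reduce from *label cover*. An instance consists of a bipartite graph with sides $U$ and $V$, in which every $u\in U$ has the same degree $\Delta$, and a map $\pi_{uv}:\{1,\dots,Q\}\to\{1,\dots,Q\}$ for each edge. We write $u\sim v$ for an edge. Labels $a_u$ and $b_v$ *satisfy* the edge if $\pi_{uv}(b_v)=a_u$. We use the following consequence of the PCP theorem [4] and the parallel repetition theorem [21]; see [11] for the regularity.

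> For every $\gamma>0$ there is a $Q$ for which it is NP-hard to distinguish *satisfiable* instances, in which some labeling satisfies all edges, from *$\gamma$-unsatisfiable* instances, in which every labeling satisfies at most a fraction $\gamma$ of the edges.

### 4.1. Encoding labels by improvements and multipliers

A *code* with parameters $(m,G,B,D)$ consists of rational vectors $s^1,\dots,s^Q\in R^m$ and $w^1,\dots,w^Q\in[1,\kappa]^m$ such that

$$w^a\cdot s^a=G,\qquad w^b\cdot s^a=B\quad(a\ne b),\qquad 0\le B<G,\qquad c(s^a)\le D. \tag{4.1}$$

For $p=1$ we use the *unit code*. Here $s^a$ is the $a$th unit vector of $R^Q$ and $w^a=e+(\kappa-1)s^a$, so the parameters are $(Q,\kappa,1,1)$.

For $p>1$ we build a code from the case of equality in Hölder's inequality in Proposition 3.1. The product construction resembles Feige's partition systems [11]. Converting the worst case of a relaxation into a reduction is a familiar principle in constraint satisfaction [20].

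**Proposition 4.2.** For $p>1$, any $Q$ and any $\gamma\in(0,1)$, there is a code with

$$G-B\ge(1-\gamma)\,C\,m^{1/q}D. \tag{4.2}$$

Repeating every coordinate the same number of times preserves (4.2).

*Proof.* Let $W$ attain the maximum in (3.1). For $\bar f^p$, put $S=\operatorname{sgn}(X)|X|^{q-1}$. For the other two measures, put $S=X^{q-1}$ where $X>0$ and $S=0$ elsewhere. Then $\mathbb E[XS]=C\|\phi(S)\|_{L^p}>0$. Replacing any irrational number among $\delta$ and the two values of $S$ by a nearby rational, we retain

$$\mathbb E[XS]\ge(1-\gamma/2)\,C\,\|\phi(S)\|_{L^p}>0. \tag{4.3}$$

We may assume $\mathbb ES\ge0$. This is automatic except for $\bar f^p$. In that case we can replace $(W,S)$ by $(\kappa+1-W,-S)$, which changes $X$ to $-X$ and preserves (4.3).

Realize $W$ and $S$ as functions on a finite set $\Omega$ with the uniform distribution. Index $m_0=|\Omega|^Q$ coordinates by $\omega\in\Omega^Q$, and put

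$$s^a_\omega=S(\omega_a),\qquad w^a_\omega=W(\omega_a).$$

Then $c(s^a)=D\equiv m_0^{1/p}\|\phi(S)\|_{L^p}$. By independence,

$$w^a\cdot s^a=G_0\equiv m_0\,\mathbb E[WS],\qquad w^b\cdot s^a=B_0\equiv m_0\,\mathbb EW\,\mathbb ES\ge0\quad(a\ne b).$$

If $\theta=1$, then $G_0-B_0=m_0\mathbb E[XS]$, and (4.3) gives (4.2).

For $\hat f^p$, append $Q$ coordinates. In the $a$th new coordinate, let $s^a$ equal $-B_0/\kappa$ and let $w^a$ equal $1$. In the other new coordinates, let $s^a$ equal $0$ and let $w^a$ equal $\kappa$. The cost $c(s^a)$ is unchanged, and the new parameters are

$$m=m_0+Q,\qquad B=0,\qquad G=G_0-B_0/\kappa=m_0\,\mathbb E[XS].$$

Taking $\Omega$ large makes $m_0/m$ close to 1, and (4.2) follows.

Finally, $l$-fold repetition multiplies $m$, $G$ and $B$ by $l$, and $D$ by $l^{1/p}$. □

### 4.2. The DMUs of a label cover instance

Under VRTS, the measures and $\kappa(T)$ are translation invariant. We may therefore construct arbitrary rational points $z_j$, and translate them afterwards so that all inputs and outputs are positive.

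Take a label cover instance with $k=|U|$, a code, and a rational $\gamma\in(0,1/7)$. Put

$$\tau=\min\Big\{1,\ \frac{\gamma k(G-B)}{|V|+Bk}\Big\},\qquad K=\max\Big\{\frac{kG}{\tau},\ \frac1{\kappa-1}\Big\}.$$

Introduce variables $\alpha_{ua}$ for $u\in U$ and $0\le a\le Q$, and $r_{vb}$ for $v\in V$ and $1\le b\le Q$. Let $\Lambda$ be the simplex on which all variables are nonnegative and their sum is at most $k(1+QG)$. Define the affine functions

$$\begin{aligned}
s_u&=\sum_{a=1}^Q\alpha_{ua}s^a, &\qquad \ell_{vb}&=\frac1\Delta\sum_{u\sim v}w^{\pi_{uv}(b)}\cdot s_u,\\
g_u&=\sum_{a=0}^Q\alpha_{ua}-1, & g_{vb}&=\ell_{vb}+r_{vb}-\ell_{v1}-r_{v1},\\
h&=kG-\sum_{v\in V}(\ell_{v1}+r_{v1}).
\end{aligned}$$

Collect the $s_u$ into $s\in R^{km}$, and the $g_u$ and $g_{vb}$ into $g$. Let

$$\Phi\equiv(h,\ s,\ Kg,\ -Kg). \tag{4.4}$$

The DMUs are the images under $\Phi$ of the vertices of $\Lambda$. They can be listed in polynomial time. Their VRTS technology is $T=\Phi(\Lambda)-R^n_+$, where

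$$n=1+km+2k+2Q|V|. \tag{4.5}$$

Setting $\alpha_{u0}=1$ for all $u$ and all other variables to zero gives $\Phi=(kG,0,0,0)$. Thus $0\in T$, and this is the assessed activity.

For a labeling $\beta$ of $V$, define $w(\beta)\in[1,\kappa]^{km}$ by the blocks

$$w(\beta)_u=\frac1\Delta\sum_{v\sim u}w^{\pi_{uv}(\beta(v))}.$$

Since $w(\beta)\cdot s=\sum_v\ell_{v\beta(v)}$, the following identity holds on $\Lambda$:

$$h+w(\beta)\cdot s-\sum_vg_{v\beta(v)}=kG-\sum_vr_{v\beta(v)}. \tag{4.6}$$

**Proposition 4.3.** For $(\alpha,r)\in\Lambda$, the activity $\Phi(\alpha,r)$ is efficient if and only if there is a labeling $\beta$ with $r_{v\beta(v)}=0$ for all $v$. Moreover, $\kappa(T)\le\kappa$.

*Proof.* Suppose that $\min_br_{vb}>0$ for some $v$. Subtract this minimum from all $r_{vb}$ with that $v$. The point stays in $\Lambda$, the values $s$ and $g$ do not change, and $h$ increases. Hence $\Phi(\alpha,r)\notin E$.

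Conversely, let $\beta$ be as stated. Assign the multiplier $w(\beta)$ to $s$, the multiplier $1+1/K$ to each coordinate $-Kg_{v\beta(v)}$, and the multiplier $1$ to every other coordinate. All multipliers lie in $[1,\kappa]$. The weighted sum of the coordinates of $\Phi$ is the left side of (4.6), which attains its maximum $kG$ at $(\alpha,r)$. So these multipliers support $\Phi(\alpha,r)$. Since $E\subseteq\Phi(\Lambda)$, both assertions follow. □

**Proposition 4.4.** If the instance is satisfiable, then $F(0)\le k^{1/p}D$. If it is $\gamma$-unsatisfiable, then

$$\hat f^p(0)\ge(1-3\gamma)k(G-B),$$

and for the unit code we also have $\hat f^1(0)\ge(1-3\gamma)k\kappa$.

*Proof.* Let the labels $a_u$ and $\beta(v)$ satisfy every edge. Set $\alpha_{ua_u}=1$ and all other $\alpha_{ua}=0$. By (4.1),

$$0\le\ell_{vb}\le\ell_{v\beta(v)}=G\deg(v)/\Delta.$$

Set $r_{vb}=\ell_{v\beta(v)}-\ell_{vb}$. The sum of the $r_{vb}$ is at most $QkG$, so $(\alpha,r)\in\Lambda$. We have $g=0$ and $h=0$. By Proposition 4.3, the activity $(0,(s^{a_u})_{u\in U},0,0)$ is efficient. Its cost is at most $k^{1/p}D$.

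Now let the instance be $\gamma$-unsatisfiable. Take any efficient $\Phi(\alpha,r)$, with $\beta$ as in Proposition 4.3. If $\|g\|_\infty>\tau$, then some coordinate of $\Phi$ exceeds $K\tau\ge kG$, which is enough for both bounds.

Assume $\|g\|_\infty\le\tau$. Let $\chi_{ua}$ be the fraction of neighbors $v$ of $u$ with $\pi_{uv}(\beta(v))=a$. Choosing the best label for each $u$ shows that $\sum_u\max_a\chi_{ua}\le\gamma k$. Put $\sigma=\sum_u\sum_{a\ge1}\alpha_{ua}$. Since $\sum_a\alpha_{ua}\le1+\tau\le2$ for every $u$,

$$w(\beta)\cdot s=\sum_u\sum_{a\ge1}\alpha_{ua}\big(B+(G-B)\chi_{ua}\big)\le B\sigma+2\gamma k(G-B).$$

It follows from (4.6) that

$$h+B\sigma\ge kG-2\gamma k(G-B)-|V|\tau. \tag{4.7}$$

By $\sigma\le(1+\tau)k$ and the choice of $\tau$, we obtain

$$\|\Phi^+\|_p\ge h\ge(1-3\gamma)k(G-B).$$

For the unit code, $B=1$ and $\sigma=\|s^+\|_1$. Hence (4.7) gives $\|\Phi^+\|_1\ge h+\sigma\ge(1-3\gamma)k\kappa$. □

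### 4.3. Constant returns to scale and the proof of the lower bound

The CRTS and VRTS counterexamples in [1] differ by one constant input and one constant output. The same device transfers our construction to CRTS.

**Proposition 4.5.** Let $T$ be a VRTS technology of positive data with $\kappa(T)\le\kappa$, where $\kappa>1$, and let $z\in T$. Put $Z=\max_j\|z_j\|_1$ and $H=Z\max\{1/\gamma,\kappa/(\kappa-1)\}$. Give $z$ and every DMU one more input and one more output, both equal to $H$. Denote the resulting activity, CRTS technology and measure by $z^\circ$, $T^\circ$ and $F^\circ$. Then $\kappa(T^\circ)\le\kappa$ and

$$\hat f^p(z)/(1+\gamma)\le F^\circ(z^\circ)\le F(z).$$

*Proof.* An efficient activity of $T^\circ$ has the form $t(z',-H,H)$, where $t\ge0$ and $z'$ is in the convex hull of the original data. If $t>0$, then $z'\in E$. If $t=0$, we may choose $z'\in E$.

Conversely, let $w\in[1,\kappa]^n$ support $z'\in E$, and put $\sigma=w\cdot z'$. Since $|\sigma|\le\kappa Z\le(\kappa-1)H$, the vector

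$$(w,\ 1+\sigma^+/H,\ 1+\sigma^-/H)$$

lies in $[1,\kappa]^{n+2}$. Its product with $(z_j,-H,H)$ is $w\cdot z_j-\sigma\le0$. So it supports $t(z',-H,H)$ for every $t\ge0$. This proves $\kappa(T^\circ)\le\kappa$, and the choice $t=1$ proves $F^\circ(z^\circ)\le F(z)$.

Finally, let $d=\|(t(z',-H,H)-z^\circ)^+\|_p$ with $z'\in E$. One of the two new coordinates shows that $|t-1|H\le d$. Therefore

$$\hat f^p(z)\le\|(z'-z)^+\|_p\le d+|t-1|Z\le(1+\gamma)d.\qquad □$$

*Proof of Theorem 4.1.* Choose a rational $\gamma\in(0,\varepsilon/7)$ and the corresponding $Q$. Consider VRTS first, and recall that $F\ge\hat f^p$.

For $p=1$, use the unit code. By Proposition 4.4, it is NP-hard to distinguish $F(0)\le k$ from $F(0)\ge(1-3\gamma)\kappa k$.

For $p>1$, take the code of Proposition 4.2, which does not depend on the instance. Repeat its coordinates polynomially many times, so that the dimension (4.5) satisfies $n+2\le(1+\gamma)km$ and $Cn^{1/q}\ge1/\gamma$. The quotient of the two bounds in Proposition 4.4 is then

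$$(1-3\gamma)\,k^{1/q}\,\frac{G-B}{D}\ \ge\ (1-4\gamma)\,C(km)^{1/q}\ \ge\ (1-6\gamma)\big(1+C(n+2)^{1/q}\big),$$

where $C$ denotes the constant $C(\kappa)$.

For CRTS, translate the data to make them positive and apply Proposition 4.5. The dimension becomes $n+2$, and the quotient is divided by at most $1+\gamma$. In every case the quotient exceeds the ratio in the theorem. An algorithm with that ratio would therefore distinguish the two kinds of label cover instances. □

### 4.4. Stability under perturbation of the data

The data (4.4) are degenerate, because they contain pairs of opposite coordinates. The next proposition shows that the gap in the scores does not depend on this degeneracy.

**Proposition 4.6.** Let $T$ be a VRTS technology with $\kappa(T)\le\kappa$. Let $Z\ge\max\{1,\max_j\|z_j\|_1\}$ and $0<\eta\le1$, and put $\xi=\eta/(6n\kappa Z)$ and $\zeta=\xi\eta/4$. Take any data $\tilde z_j$ with

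$$\|\tilde z_j-z_j-\xi(e\cdot z_j)e\|_\infty\le\zeta\qquad(j=1,\dots,J),$$

and denote their VRTS technology, frontier and measure by $\tilde T$, $\tilde E$ and $\tilde F$. Then, for every $z\in T$, we have $z-\eta e\in\tilde T$ and

$$\hat f^p(z)\le\tilde F(z-\eta e)\le F(z)+2n\eta.$$

*Proof.* For convex weights $\lambda$, write $z(\lambda)=\sum_j\lambda_jz_j$ and $\tilde z(\lambda)=\sum_j\lambda_j\tilde z_j$. Their distance in the $\infty$ norm is at most $\xi Z+\zeta\le\eta/(3n\kappa)$.

Let $\tilde z(\lambda)\in\tilde E$, and let $z(\lambda')$ be an additive target of $z(\lambda)$ in $T$. Every coordinate of $\tilde z(\lambda')-\tilde z(\lambda)$ is at least $\xi A(z(\lambda))-2\zeta$. Efficiency of $\tilde z(\lambda)$ forces $A(z(\lambda))\le2\zeta/\xi=\eta/2$. So $\tilde z(\lambda)$ is within $\eta$ of $E$.

Conversely, let $w\in[1,\kappa]^n$ support $z(\lambda)\in E$. Then $w\cdot(t-\tilde z(\lambda))\le2\eta/3$ for all $t\in\tilde T$. By (2.2), an additive target of $\tilde z(\lambda)$ in $\tilde T$ is within $\eta$ of $z(\lambda)$.

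Thus every point of either frontier belongs to a pair $z'\in E$, $\tilde z'\in\tilde E$ with

$$z'-z\ \le\ \tilde z'-(z-\eta e)\ \le\ z'-z+2\eta e.$$

Choosing $z'\ge z$ shows that $z-\eta e\in\tilde T$. The two bounds on $\tilde F$ follow from the same inequalities. □

In the VRTS instances of Theorem 4.1, both $n$ and $Z$ are polynomially bounded, and $D$ is bounded away from zero. Hence the gap persists, with arbitrarily small relative loss, on a whole box of data sets of inverse polynomial radius. We do not claim that $\kappa(\tilde T)\le\kappa$ throughout this box.

## 5. Technologies without a Bound on the Multipliers

Applications often have few inputs and outputs. By Carathéodory's theorem, $E$ is a union of convex or conical hulls of at most $n$ DMUs. Enumeration therefore reduces (2.1) to $J^{O(n)}$ convex problems. This section shows that the order of this exponent is needed even for a very rough approximation.

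We reduce from the clique problem. As in Knauer et al. [17], each member of a clique is represented on a convex curve, and each forbidden pair gives one linear condition. The additional point is that the efficient frontier allows the resulting gap to be made arbitrarily large.

**Proposition 5.1.** Given a graph on $m$ vertices and integers $2\le k\le m$ and $\rho\ge1$, one can construct, in time polynomial in $m$ and $\log\rho$, a number $\eta>0$ and positive data with one input and $8k+2$ outputs. The number of DMUs is $O(k^2m^2)$ and does not depend on $\rho$. Under both CRTS and VRTS, the activity $(x,y)=(1,e)$ is feasible and has the following properties.

(a) If the graph has a clique of size $k$, then some efficient activity $(1,y')$ satisfies $e\le y'\le(1+\eta)e$.

(b) Otherwise, every efficient activity improves the input or some output of $(1,e)$ by at least $\rho\eta$.

*Proof.* Number the vertices $1,\dots,m$. A *conflict* is a set $P=\{(i,a),(j,b)\}$, where $1\le i<j\le k$ and the vertices $a$ and $b$ are equal or nonadjacent. Introduce variables $\alpha_{ia}$, $r_{ia}$ and $c_P$. Let $\Lambda$ be the simplex on which they are nonnegative with sum at most $3k$. Put

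$$\nu_{ia}=r_{ia}+\sum_{P\ni(i,a)}c_P.$$

For $\pi\in R^m$, write $\mu_l(\pi)=\sum_aa^l\pi_a$. Define

$$\begin{aligned}
h&=\sum_Pc_P+\sum_i\big(\mu_2(\alpha_i)-\mu_2(\nu_i)\big),\\
s&=\big(\mu_1(\alpha_i),\ m^2\mu_0(\alpha_i)-\mu_2(\alpha_i)\big)_{i=1}^k,\\
g&=\big(\mu_0(\alpha_i)-1,\ \mu_0(\nu_i)-1,\ \mu_1(\nu_i)-\mu_1(\alpha_i)\big)_{i=1}^k.
\end{aligned}$$

Let $\tau=1/(18km^2)$, $K=3\rho m^2/\tau$ and $\Phi=(Kh,s,Kg,-Kg)\in R^{8k+1}$. We first study the maximal elements of $\Phi(\Lambda)$.

For vertices $a_1,\dots,a_k$, set $\alpha_{ia_i}=r_{ia_i}=1$ and all other variables to zero. This gives a point $\Phi^*\in[0,m^2]^{8k+1}$ with $h=0$ and $g=0$.

Suppose that these vertices form a clique, and that some point of $\Lambda$ has $\Phi\ge\Phi^*$. Then $g=0$. Each $\alpha_i$ is a probability vector with $\mu_1(\alpha_i)\ge a_i$ and $\mu_2(\alpha_i)\le a_i^2$, so it is concentrated on $a_i$. Each $\nu_i$ is then a probability vector with mean $a_i$, and

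$$h=\sum_Pc_P-\sum_{i,a}(a-a_i)^2\nu_{ia}.$$

Every conflict contains a pair $(i,a)$ with $a\ne a_i$. Hence $h\le0$ and $\Phi=\Phi^*$. Thus $\Phi^*$ is maximal.

Next suppose that there is no clique of size $k$. We claim that every maximal $\Phi$ has a coordinate of at least $K\tau=3\rho m^2$. This is clear if $\|g\|_\infty>\tau$, so assume $\|g\|_\infty\le\tau$.

Normalize $\alpha_i$ and $\nu_i$ to probability vectors $\bar\alpha_i$ and $\bar\nu_i$. Their means differ by at most $(2m+1)\tau\le3m\tau$. By mixing $\bar\alpha_i$ with the point mass at $1$ or at $m$, we obtain a probability vector $\pi_i$ with the same mean as $\bar\nu_i$. Mixing with the mass at $1$ does not increase $\mu_2$. For the mass at $m$, we use $m^2-a^2\le2m(m-a)$. In both cases,

$$\mu_2(\pi_i)\le\mu_2(\bar\alpha_i)+6m^2\tau.$$

Put $\nu_i'=\mu_0(\nu_i)\pi_i$. This vector has the same $\mu_0$ and $\mu_1$ as $\nu_i$, and $\mu_2(\nu_i')\le\mu_2(\alpha_i)+8m^2\tau$.

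Draw vertices $a_i$ independently from the distributions $\pi_i$. The set $\{(i,a_i)\}_{i=1}^k$ always contains a conflict, and we select one by a fixed rule. Let $c_P'$ be $1-\tau$ times the probability that $P$ is selected. Then

$$\sum_Pc_P'=1-\tau,\qquad\sum_{P\ni(i,a)}c_P'\le(1-\tau)\pi_{ia}\le\nu'_{ia}.$$

Set $r'_{ia}=\nu'_{ia}-\sum_{P\ni(i,a)}c'_P$. The point $(\alpha,r',c')$ is nonnegative with sum at most $2k(1+\tau)\le3k$, so it lies in $\Lambda$. It has the same $s$ and $g$ as the original point, and its value of $h$ is at least

$$1-\tau-8km^2\tau\ge1/2.$$

By maximality, the original point has $Kh\ge K/2\ge K\tau$. This proves the claim.

Finally, let $H=4\max_\Lambda\|\Phi\|_\infty$ and $\eta=m^2/H$. Each vertex of $\Lambda$ gives a DMU with input $1$ and outputs $(1,\,e+\Phi/H)$. All outputs lie in $[3/4,5/4]$, and $(1,e)$ is feasible because $\Phi^*\ge0$. The efficient activities are those with input $t$ and outputs $t(1,\,e+\Phi/H)$ for maximal $\Phi$, where $t=1$ under VRTS and $t\ge0$ under CRTS. Indeed, the input and the first output force any dominating combination of DMUs to have the same $t$.

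Taking $t=1$ and $\Phi=\Phi^*$ proves (a). For (b), if $|t-1|\ge\rho\eta$, then the input or the first output is improved by at least $\rho\eta$. Otherwise, the claim gives an output of at least $1+3\rho\eta-\tfrac54\rho\eta\ge1+\rho\eta$. □

The clique problem is NP-hard, and it is W[1]-hard in the parameter $k$ [10]. The Exponential Time Hypothesis (ETH) states that 3-SAT has no subexponential-time algorithm. Under ETH, the clique problem cannot be solved in time $b(k)m^{o(k)}$ for any computable function $b$ [9].

**Theorem 5.2.** Let $F$ be any of $\bar f^p_{xy}$, $\bar f^p$ and $\hat f^p$, under CRTS or VRTS, and let $L$ be the input length. The following hold even for data with a single input.

(i) For every constant $l$, it is NP-hard to approximate $F$ within $2^{(nJ)^l}$.

(ii) For any computable functions $\rho_0$ and $b$, no algorithm approximates $F$ within $\rho_0(n)$ in time $b(n)L^{O(1)}$, unless FPT = W[1].

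(iii) Under ETH, no algorithm attains such a ratio in time $b(n)L^{o(n)}$.

*Proof.* In Proposition 5.1, case (a) gives $F\le n\eta$ and case (b) gives $F\ge\rho\eta$. Take $\rho$ to be $2n$ times an integer upper bound on the given ratio. An approximation then decides the clique problem.

In (i), $\log\rho$ is polynomial in $m$, so the reduction takes polynomial time. In (ii) and (iii), $n=8k+3$, and both $L$ and the time of the reduction are at most a computable function of $k$ times a fixed power of $m$. The assertions follow from the results quoted above. □

The assessed activity in Proposition 5.1 consists of ones, so absolute and relative changes coincide. The target in (a) also keeps the input fixed. Hence the same proof applies to the weighted measures $\bar f^{wp}$ and $\hat f^{wp}$ of [1], which divide each change by the current level, and to their measure $\hat f^{wp}_x$, which in addition prohibits input reductions.

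## 6. Conclusions and Future Research

This study has determined the best polynomial-time approximation ratio of three least distance measures on the Pareto-efficient frontier, for a fixed multiplier bound $\kappa$ and assuming P ≠ NP. For $p=1$ the ratio is $\kappa$, and the additive model already attains it. For $p>1$ the ratio is $1+Cn^{1-1/p}$ up to a factor $1\pm\varepsilon$, and the relaxation (3.3) attains it. Without a multiplier bound, one linear program decides whether a DMU is efficient, but it is NP-hard to estimate its distance from $E$ even within an exponential factor. No such difficulty arises for the weakly efficient frontier.

These results concern the worst case, and the instances of Theorem 4.1 have many inputs and outputs. The performance of (3.3) on real data, including its use as a bound in the mixed integer approach [3], remains to be examined. Other directions are the corresponding thresholds for extended facet technologies [2, 22], and additive rather than relative error for range-normalized scores such as that of Baek and Lee [5].

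## References

[1] K. Ando, A. Kai, Y. Maeda, and K. Sekitani: Least distance based inefficiency measures on the Pareto-efficient frontier in DEA. *Journal of the Operations Research Society of Japan*, **55** (2012), 73–91.

[2] J. Aparicio and J.T. Pastor: Closest targets and strong monotonicity on the strongly efficient frontier in DEA. *Omega*, **44** (2014), 51–57.

[3] J. Aparicio, J.L. Ruiz, and I. Sirvent: Closest targets and minimum distance to the Pareto-efficient frontier in DEA. *Journal of Productivity Analysis*, **28** (2007), 209–218.

[4] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy: Proof verification and the hardness of approximation problems. *Journal of the ACM*, **45** (1998), 501–555.

[5] C. Baek and J. Lee: The relevance of DEA benchmarking information and the least-distance measure. *Mathematical and Computer Modelling*, **49** (2009), 265–275.

[6] W. Briec: Hölder distance function and measurement of technical efficiency. *Journal of Productivity Analysis*, **11** (1999), 111–131.

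[7] A. Brieden: Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry*, **28** (2002), 201–209.

[8] A. Charnes, W.W. Cooper, B. Golany, L. Seiford, and J. Stutz: Foundations of data envelopment analysis for Pareto-Koopmans efficient empirical production functions. *Journal of Econometrics*, **30** (1985), 91–107.

[9] J. Chen, X. Huang, I.A. Kanj, and G. Xia: Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, **72** (2006), 1346–1367.

[10] R.G. Downey and M.R. Fellows: Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, **141** (1995), 109–131.

[11] U. Feige: A threshold of ln n for approximating set cover. *Journal of the ACM*, **45** (1998), 634–652.

[12] H. Fukuyama, Y. Maeda, K. Sekitani, and J. Shi: Input-output substitutability and strongly monotonic p-norm least distance DEA measures. *European Journal of Operational Research*, **237** (2014), 997–1007.

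[13] A.M. Geoffrion: Proper efficiency and the theory of vector maximization. *Journal of Mathematical Analysis and Applications*, **22** (1968), 618–630.

[14] M. González, J.J. López-Espín, J. Aparicio, D. Giménez, and J.T. Pastor: Using genetic algorithms for maximizing technical efficiency in data envelopment analysis. *Procedia Computer Science*, **51** (2015), 374–383.

[15] A. Hori and K. Sekitani: A closer target setting approach to boundary problems with the Russell graph measure. arXiv:2605.05860 (2026).

[16] H. Isermann: Proper efficiency and the linear vector maximum problem. *Operations Research*, **22** (1974), 189–191.

[17] C. Knauer, S. König, and D. Werner: Fixed parameter complexity and approximability of norm maximization. arXiv:1307.6414 (2013).

[18] O.L. Mangasarian and T.-H. Shiau: A variable-complexity norm maximization problem. *SIAM Journal on Algebraic and Discrete Methods*, **7** (1986), 455–461.

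[19] G.P. McCormick: Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming*, **10** (1976), 147–175.

[20] P. Raghavendra: Optimal algorithms and inapproximability results for every CSP? In *Proceedings of the 40th ACM Symposium on Theory of Computing* (2008), 245–254.

[21] R. Raz: A parallel repetition theorem. *SIAM Journal on Computing*, **27** (1998), 763–803.

[22] K. Sekitani and Y. Zhao: Closest targets in Russell graph measure of strongly monotonic efficiency for an extended facet production possibility set. arXiv:2312.15422 (2023).

[23] K. Tone: SBM variations revisited. GRIPS Discussion Paper 15-05 (National Graduate Institute for Policy Studies, Tokyo, 2015).
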